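\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\def\pr{\textup{pr}}
\def\var{\textup{var}}
\def\expit{\textup{expit}}
\def\eps{\varepsilon}
\def\cE{\mathcal{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bf\Large When can the sensitivity parameters be constant in observational studies with an unmeasured confounder?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lu and Ding measure unmeasured confounding by the ratio of the mean potential outcomes of treated and control units with the same covariates, and they take this ratio to be constant in practice. We ask which confounders make it a constant other than one. We work in the classical model in which the confounder is independent of the covariates, shifts the index of the treatment model, and multiplies the mean outcome. Under a probit treatment model with a continuously varying index, no confounder does. Under a logit model, no discrete confounder does, but every confounder with a positive continuous density does, for exactly one outcome model, which we give explicitly. This property characterizes the logit link. We then derive a necessary and sufficient Cornfield-type condition for a constant ratio. For weak confounders, it tightens the sharp single-stratum bound on the log ratio by a factor of $\pi$. With three or more treatment levels, constant ratios force the confounder's effect on the treatment odds to have an infinite mean. Approximate constancy is much less demanding, and we give sharp limits on how far the ratio can move with the propensity score.
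\end{abstract}

\section{Introduction}

Sensitivity analysis for observational studies comes in two main forms. One posits an unmeasured confounder and specifies how it affects the treatment and the outcome. The other specifies the resulting bias directly. The second is simpler to implement, but its results are often explained in the language of the first. Such an explanation presumes that some plausible confounder produces the specified bias.

\citet{rr83} and \citet{imbens03} used a binary confounder that is independent of the covariates and enters a logit treatment model. \citet{robins99} instead compared observed and counterfactual conditional means, and \citet{ld23} developed outcome regression, weighting and doubly robust estimators from the ratios of these means. \citet{cornfield59}, \citet{lee11} and \citet{dv16} bounded the bias in terms of the strength of a confounder, and \citet{chen26} gave sharp bounding factors for principal stratification. These bounds treat each covariate stratum separately. \citet{lin98} obtained corrections that are common to all strata, for example by assuming the confounder to be independent of the covariates given the treatment. \citet{hr99} pointed out that this generally fails when both affect the treatment, and \citet{v08} showed that an alternative additivity assumption can hold. \citet{tw17} used selection bias that does not vary with an instrument as an identifying assumption; see also \citet{gk24}.

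These papers leave open which confounders produce the same ratio in every stratum, and how strong they must be. We answer both questions in a version of the classical model that leaves the distribution of the confounder and its effect on the outcome unspecified. Under the logit link, existence reduces to the theory of rank-one spectral perturbations of \citet{aronszajn57} and \citet{donoghue65}, and the minimal strength solves an extremal problem in conformal mapping. The analytic tools are classical. To our knowledge, their connection with confounding and the resulting theorems are new.

\subsection{A running example}
\label{sec:example}

\citet{ld23} estimated that smoking raises the homocysteine level by $1.48$ umol/L, with 95\% confidence interval $(0.78,2.18)$, if there is no unmeasured confounding. The estimate falls to $-0.11$ when both of their sensitivity parameters equal $1.2$ at every covariate value. They mention gene expression and stress as possible confounders. Could such a factor give the ratio $1.2$ both among people who rarely smoke and among people who often do? Their simulation does not address this, because its treatment probability does not depend on the covariates. We return to the example in Section~\ref{sec:application}.

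\subsection{Organization of the paper}

Section~\ref{sec:review} reviews the sensitivity parameters. Section~\ref{sec:constant} determines which confounders make them constant. Section~\ref{sec:strength} finds the strength that this requires and bounds departures from constancy. Section~\ref{sec:application} gives numerical values, Section~\ref{sec:multi} treats multi-valued treatments, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the supplementary material.

\section{Review of sensitivity analysis on the ratio scale}
\label{sec:review}

Let $Z$ be a binary treatment, $X$ the covariates, $Y(1)$ and $Y(0)$ nonnegative potential outcomes, and $Y=Y(Z)$. Write $e(X)=\pr(Z=1\mid X)$ and $\mu_z(X)=E(Y\mid Z=z,X)$.

\begin{definition}[sensitivity parameters]
\label{def:eps}
For $z=0,1$, let
$$
\eps_z(X)=\frac{E\{Y(z)\mid Z=1,X\}}{E\{Y(z)\mid Z=0,X\}}.
$$
\end{definition}

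\citet{ld23} showed that the average causal effect $\tau=E\{Y(1)-Y(0)\}$ equals
\begin{equation}
\label{eq:tau}
\tau=E\left[\left\{e(X)+\frac{1-e(X)}{\eps_1(X)}\right\}\mu_1(X)-\{e(X)\eps_0(X)+1-e(X)\}\mu_0(X)\right].
\end{equation}
Their theory allows any $\eps_z(X)$. Their application and software use constants, and constants attain their worst-case bounds.

The following inequality links Definition~\ref{def:eps} to a confounder within one stratum \citep{lee11,dv16}. Suppose that the density ratio $dP_1/dP_0$ of two probability measures varies by a factor of at most $\Gamma$, and a positive function $g$ varies by a factor of at most $R$. Then
\begin{equation}
\label{eq:lee}
\frac{\int g\,dP_1}{\int g\,dP_0}\le B(\Gamma,R)=\left(\frac{1+\sqrt{\Gamma R}}{\sqrt\Gamma+\sqrt R}\right)^2 .
\end{equation}
Taking $P_z$ to be the law of the confounder given $Z=z$ and $X=x$, and $g$ its effect on the mean outcome, bounds the sensitivity parameters at $x$ by $B(\Gamma,R)$. This bound is attained.

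\section{Constant sensitivity parameters under a latent confounder}
\label{sec:constant}

\subsection{Motivation and parametrization of the confounder}

If the confounder may depend on $X$ arbitrarily, different strata impose no restrictions on each other. Our question concerns one mechanism that acts in all strata.

\begin{assumption}[latent confounder]
\label{as:latent}
There is a real random variable $U$ with law $\nu$, independent of $X$, such that
$$
\pr(Z=1\mid X,U)=H\{a(X)+U\},\qquad E\{Y(z)\mid Z,X,U\}=m_z(X)g_z(U).
$$
Here $H$ is a continuous distribution function with $0<H<1$, and $m_z>0$, $g_z\ge0$ and $E\{g_z(U)\}=1$.
\end{assumption}

The logit link is $H(a)=\expit(a)=1/\{1+\exp(-a)\}$, and the probit link is the standard normal distribution function $\Phi$. A vector of confounders is covered by letting $U$ be its total contribution to the index and $g_z(U)$ the conditional mean of its effect. If one covariate is an instrument and we condition on the others, independence and the product form follow from the usual instrumental variable assumptions. Constancy is then homogeneous selection bias on the ratio scale \citep{tw17}.

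Fix $z$ and write $g=g_z$. Throughout, a \emph{pair} $(\nu,g)$ is a probability measure on $\mathbb R$ and a function $g\ge0$ with $\int g\,d\nu=1$. Define
$$
F(a)=\int H(a+u)\,\nu(du),\quad G(a)=\int H(a+u)g(u)\,\nu(du),\quad
\cE(a)=\frac{G(a)/\{1-G(a)\}}{F(a)/\{1-F(a)\}}.
$$

\begin{definition}
The pair $(\nu,g)$ \emph{generates} the constant $\eps>0$ if $\cE(a)=\eps$ for all real $a$. Equivalently,
\begin{equation}
\label{eq:mobius}
G=M_\eps\circ F,\qquad\text{where } M_\eps(s)=\frac{\eps s}{1+(\eps-1)s}.
\end{equation}
\end{definition}

\begin{proposition}
\label{prop:reduce}
Under Assumption~\ref{as:latent}, $e(X)=F\{a(X)\}$ and $\eps_z(X)=\cE\{a(X)\}$. Suppose further that the link is logit or probit and that the support of $a(X)$ has a finite accumulation point. Then $\eps_z(X)=\eps$ almost surely if and only if $(\nu,g)$ generates $\eps$.
\end{proposition}

The support condition holds whenever $a(X)$ has a continuous distribution, however narrow its range. It does not require propensity scores near zero or one.

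\subsection{Existence and uniqueness}

Write $\nu(du)=f(u)\,du+\nu_{\rm s}(du)$, with $\nu_{\rm s}$ singular, and let $V=\exp(U)$. Define
$$
S_\nu(\zeta)=E\left(\frac{V}{V-\zeta}\right)\quad(\zeta\in\mathbb C\setminus[0,\infty)),\qquad
s(u)=\lim_{t\downarrow0}S_\nu\{\exp(u)+it\}.
$$
The limit exists for almost every $u$. When $\nu$ has a Lipschitz density, it is a principal value integral:
$$
s(u)=\frac12-\frac12\,\textup{p.v.}\!\int\coth\left(\frac{u-u'}{2}\right)f(u')\,du'+i\pi f(u).
$$

\begin{theorem}[logit link]
\label{thm:logit}
Let $H=\expit$ and $\eps\ne1$, and define
$$
g_\eps(u)=\frac{\eps}{|1+(\eps-1)s(u)|^2}.
$$
\begin{enumerate}
\item[(a)] A pair $(\nu,g)$ generates $\eps$ if and only if $g=g_\eps$ almost everywhere for $f(u)\,du$ and $g=0$ almost everywhere for $\nu_{\rm s}$. For a given $\nu$, such a pair exists if and only if $\int g_\eps(u)f(u)\,du=1$.
\item[(b)] If $U$ is discrete, no such pair exists.
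\item[(c)] If $f$ is bounded away from zero on every bounded interval, exactly one such pair exists, up to null sets.
\end{enumerate}
\end{theorem}

Thus a binary confounder, the traditional choice, never gives a constant $\eps\neq1$. A normal confounder of any variance gives every constant, provided that it affects the outcome through $g_\eps$. Theorem~\ref{thm:logit} therefore supplies simulation designs with an arbitrary index $a(X)$ and exactly constant sensitivity parameters.

\begin{example}
The bridge distribution of \citet{wl03} has density proportional to $1/\{\cosh(\alpha u)+\cos(\alpha\pi)\}$, with $0<\alpha<1$, and gives $F(a)=\expit(\alpha a)$. Here $M_\eps\circ F$ is a shift of $F$, so
$$
g_\eps(u)=\frac{\cosh(\alpha u)+\cos(\alpha\pi)}{\cosh(\alpha u-\log\eps)+\cos(\alpha\pi)}.
$$
This special case follows directly from their construction, and we do not claim it as new.
\end{example}

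The probit link behaves differently.

\begin{theorem}[probit link]
\label{thm:probit}
If $H=\Phi$, no pair generates a constant other than $1$.
\end{theorem}

In fact, the conclusion of Theorem~\ref{thm:logit}(c) singles out the logit link.

\begin{theorem}[characterization of the logit link]
\label{thm:char}
The following are equivalent.
\begin{enumerate}
\item[(a)] For every $\sigma>0$ and $\eps>0$, some pair with $\nu=\mathcal N(0,\sigma^2)$ generates $\eps$.
\item[(b)] $H(a)=\expit(b_0+b_1a)$ for some $b_0\in\mathbb R$ and $b_1>0$.
\end{enumerate}
\end{theorem}

\section{Strength of the confounder and specification of the sensitivity parameters}
\label{sec:strength}

This section uses the logit link. For $\Gamma,R>1$, a pair has \emph{strength at most $(\Gamma,R)$} if $U$ lies in an interval of length $\log\Gamma$ and $c\le g(U)\le cR$ almost surely for some $c>0$. The confounder then changes the treatment odds by a factor of at most $\Gamma$, as in \citet{rosenbaum87}, and the mean outcome by a factor of at most $R$.

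\subsection{An exact Cornfield condition}

For $0<\kappa<1$, define the elliptic integral
$$
I_\kappa(y)=\int_0^y\frac{dt}{\sqrt{(1-t^2)(1-\kappa^2t^2)}}.
$$
Given $R$, let $\kappa$ be the unique solution of $I_{\sqrt{1-\kappa^2}}(1)/I_\kappa(1)=4\pi/\log R$. Let $y_\Gamma=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$.

\begin{theorem}[Cornfield condition for a constant sensitivity parameter]
\label{thm:cornfield}
Some pair of strength at most $(\Gamma,R)$ generates $\eps$ if and only if
\begin{equation}
\label{eq:exact}
|\log\eps|\le\frac{\log R}{2}\,\frac{I_\kappa(y_\Gamma)}{I_\kappa(1)}.
\end{equation}
In particular, it is necessary that
\begin{equation}
\label{eq:arcsin}
|\log\eps|\le\frac{\log R}{\pi}\,\arcsin\left(\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}\right).
\end{equation}
The ratio of the bound in \eqref{eq:exact} to that in \eqref{eq:arcsin} lies between $1-16\exp(-4\pi^2/\log R)$ and $1$.
\end{theorem}

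For $R\le10$, the two bounds have a relative difference below $10^{-6}$, so \eqref{eq:arcsin} suffices for computation. As $\Gamma$ and $R$ tend to $1$, the single-stratum bound $\log B(\Gamma,R)$ is asymptotic to $(\log\Gamma)(\log R)/4$. The bound in \eqref{eq:exact} is asymptotic to $(\log\Gamma)(\log R)/(4\pi)$. As $\Gamma\to\infty$, for $\eps>1$, the classical condition $R\ge\eps$ is replaced by $R\ge\eps^2$.

\subsection{Specifying sensitivity parameters that are nearly constant}

The factor $\pi$ comes from exact equality across strata. It is much easier to keep the sensitivity parameter above a given level in every stratum.

\begin{proposition}
\label{prop:binary}
Every pair of strength at most $(\Gamma,R)$ satisfies
$$
\sup_a\cE(a)\le B(\Gamma,R),\qquad \inf_a\cE(a)\le\frac{1+\Gamma\sqrt R}{\Gamma+\sqrt R}.
$$
Both are equalities when $U\in\{0,\log\Gamma\}$, $\pr(U=\log\Gamma)=1/(1+\sqrt R)$ and $g(\log\Gamma)=Rg(0)$.
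\end{proposition}

We next ask how far from constant the sensitivity parameter can be. By Proposition~\ref{prop:reduce}, it depends on $X$ only through the propensity score: $\eps_z(X)=\tilde\eps\{e(X)\}$, where $\tilde\eps=\cE\circ F^{-1}$. Define
$$
A(e,\eps)=(\eps-1)\,\frac{1-e+\Gamma e}{1-e+\eps e},\qquad
C(e,\eps)=(\eps-1)\left\{e+(1-e)\frac{\Gamma}{\eps}\right\}.
$$
Both increase strictly from $0$ to $\Gamma-1$ as $\eps$ increases from $1$ to $\Gamma$.

\begin{theorem}[variation with the propensity score]
\label{thm:variation}
Suppose that $U$ lies in an interval of length $\log\Gamma$ and that $g$ is nondecreasing. Then $A\{e,\tilde\eps(e)\}$ is nondecreasing in $e$, and $C\{e,\tilde\eps(e)\}$ is nonincreasing in $e$.

Consequently, if $\tilde\eps(e_*)=\eps_*\in(1,\Gamma)$, the graph of $\tilde\eps$ lies between the level curves of $A$ and $C$ through $(e_*,\eps_*)$. These limits are sharp. Each curve is a pointwise limit of functions $\tilde\eps$ that arise from such pairs and pass through $(e_*,\eps_*)$.
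\end{theorem}

Theorem~\ref{thm:variation} needs no bound on $R$. It lets an analyst specify $\Gamma$ and the sensitivity parameter at one reference propensity score, instead of assuming constancy. The two curves then bound $\eps_z(X)$ at every covariate value, and substituting them in \eqref{eq:tau} bounds $\tau$.

\section{Application}
\label{sec:application}

Table~\ref{tab:strength} considers the values above one that \citet{ld23} tabulated for the example in Section~\ref{sec:example}. It gives the smallest common strength $\Gamma=R$ under three readings of each value. The entries follow from Proposition~\ref{prop:binary} and Theorem~\ref{thm:cornfield} and involve no new data analysis.

\begin{table}[ht]
\centering
\caption{Smallest common strength $\Gamma=R$ for a given sensitivity parameter}
\label{tab:strength}
\begin{tabular}{c|ccc}
$\eps$ & $\cE(a)\ge\eps$ for some $a$ & $\cE(a)\ge\eps$ for all $a$ & $\cE(a)=\eps$ for all $a$\\
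\hline
1.10 & 1.86 & 1.88 & 3.01\\
1.20 & 2.38 & 2.43 & 4.63\\
1.25 & 2.62 & 2.69 & 5.47
\end{tabular}
\end{table}

A sensitivity parameter identically equal to $1.2$ requires a continuous confounder of strength at least $4.63$. Yet a binary confounder of strength about $2.43$ keeps it between $1.20$ and $1.21$, which also explains away the estimate. The last column therefore describes what the constant specification assumes when read literally. It should not be reported as the robustness of the causal conclusion.

Theorem~\ref{thm:variation} gives a check that does not rely on a particular confounder. Suppose that the confounder is monotone with $\Gamma=3$, and that the sensitivity parameter is $1.2$ at propensity score $0.2$. Then it lies in $[1.14,1.27]$ at every propensity score up to $0.5$.

\section{Extension to a multi-valued treatment}
\label{sec:multi}

For $Z\in\{1,\ldots,K\}$, \citet{ld23} defined
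$$
\eps_{k,l}(X)=\frac{E\{Y(k)\mid Z=k,X\}}{E\{Y(k)\mid Z=l,X\}}.
$$

\begin{assumption}[multinomial latent confounder]
\label{as:multi}
The vector $U=(U_1,\ldots,U_K)$ is independent of $X$, and
$$
\pr(Z=l\mid X,U)\propto\exp\{a_l(X)+U_l\},\qquad E\{Y(k)\mid Z,X,U\}=m_k(X)g_k(U),
$$
with $m_k>0$, $g_k\ge0$ and $E\{g_k(U)\}=1$. No difference $U_l-U_m$ with $l\ne m$ is almost surely constant. The support of $\{a_l(X)-a_1(X)\}_{l=2}^K$ contains a nonempty open subset of $\mathbb R^{K-1}$.
\end{assumption}

\begin{theorem}[three or more treatment levels]
\label{thm:multi}
Let $K\ge3$, and let Assumption~\ref{as:multi} hold.
\begin{enumerate}
\item[(a)] Suppose $E\{\exp(U_l-U_m)\}<\infty$ for all $l,m$, and fix $k$. If $\eps_{k,1}(X),\ldots,\eps_{k,K}(X)$ are all almost surely constant, then they all equal $1$.
\item[(b)] For each $\beta\in(0,1)$, there is a law of $U$ with $E[\exp\{\beta(U_l-U_m)\}]<\infty$ for all $l,m$, under which every positive matrix with unit diagonal equals $\{\eps_{k,l}(X)\}$ for suitable $g_1,\ldots,g_K$.
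\end{enumerate}
\end{theorem}

Bounded and normal confounders can give constant sensitivity parameters other than one with two treatment levels, but not with three. Part (b) shows that the moment condition in part (a) cannot be weakened to any lower power. Its construction uses the known fact that positive stable mixing preserves the multinomial logit form \citep{cardell97}.

\section{Discussion}
\label{sec:discussion}

Our results concern the interpretation of constant sensitivity parameters. They do not affect the identification formulas or the validity of the worst-case bounds in \citet{ld23}. They also rely on the latent confounder models above. Dependence between $U$ and $X$, or further interactions, can restore constancy.

The impossibility results and Theorem~\ref{thm:cornfield} concern exact constancy and use analytic continuation. Section~\ref{sec:application} shows that a small tolerance can lower the required strength considerably. We have not determined the minimal strength as a function of that tolerance. We also leave open efficient estimation of the bounds from Theorem~\ref{thm:variation}, in which the sensitivity parameters depend on the unknown propensity score.

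\newpage
\begin{center}
{\LARGE\bf Supplementary Material}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

Section~\ref{sec:facts} states the classical facts that we use. Section~\ref{sec:proofs} contains the proofs.

\section{Preliminary results}
\label{sec:facts}

Let $\omega$ be the image of the measure $\exp(u)\nu(du)$ under $u\mapsto\exp(u)$. Then $S_\nu(\zeta)=\int(v-\zeta)^{-1}\omega(dv)$, and the absolutely continuous part of $\omega$ has density $f(u)$ at $v=\exp(u)$. We use three facts about such Stieltjes transforms; see \citet[Appendix]{kn77} and \citet[Chapter 11]{simon05}.

\begin{enumerate}
\item[(F1)] Suppose $S$ is analytic off $[0,\infty)$, is nonnegative on $(-\infty,0)$, and has $\im S\ge0$ in the upper half-plane. Then $S(\zeta)=c+\int_{[0,\infty)}(v-\zeta)^{-1}\omega(dv)$ for a unique $c\ge0$ and a unique positive measure $\omega$. If also $S(-\infty)=0$ and $S(0-)=1$, then $c=0$ and $\int v^{-1}\omega(dv)=1$, so $S=S_\nu$ for a unique probability measure $\nu$ on $\mathbb R$.
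\item[(F2)] For almost every $u$, the limit $s(u)$ is finite and $\im s(u)=\pi f(u)$. The singular part $\nu_{\rm s}$ is concentrated on the set of $u$ for which $\im S_\nu\{\exp(u)+it\}\to\infty$ as $t\downarrow0$.
\item[(F3)] The measures $\pi^{-1}\im S_\nu(v+it)\,dv$ converge vaguely to $\omega$ as $t\downarrow0$.
\end{enumerate}

Direct calculation gives
\begin{equation}
\label{eq:im}
\im S_\nu(\zeta)=(\im\zeta)\,E\left(\frac{V}{|V-\zeta|^2}\right),\qquad
\im M_\eps(s)=\frac{\eps\im s}{|1+(\eps-1)s|^2}.
\end{equation}
Under the logit link, $F(a)=S_\nu\{-\exp(-a)\}$ and $G(a)=S_{g\nu}\{-\exp(-a)\}$, where $g\nu$ is the measure with density $g$ with respect to $\nu$.

Under the probit link, integrating $\Phi'$ along a vertical segment gives $|\Phi(x+it)|\le1+|t|\exp(t^2/2)$ for all real $x$ and $t$. Hence $F$ and $G$ extend to entire functions of order at most two, for every pair.

\section{Proofs}
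\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:reduce}}

Integrating over $U$ gives $e(X)=F\{a(X)\}$ and
$$
E\{ZY(z)\mid X\}=m_z(X)G\{a(X)\},\qquad E\{(1-Z)Y(z)\mid X\}=m_z(X)[1-G\{a(X)\}].
$$
Dividing by $e(X)$ and $1-e(X)$ yields $\eps_z(X)=\cE\{a(X)\}$. If this equals $\eps$ almost surely, then $G-M_\eps\circ F$ vanishes on the support of $a(X)$ by continuity. For both links this function is real analytic on $\mathbb R$, by Section~\ref{sec:facts}, so it vanishes identically. The converse is immediate.

\subsection{Proof of Theorem~\ref{thm:logit}}

The function $S_\nu$ is nonreal off the real line and takes values in $(0,1)$ on the negative axis. Hence $1+(\eps-1)S_\nu$ has no zeros. By \eqref{eq:im}, $M_\eps\circ S_\nu$ satisfies all the conditions in (F1). It therefore equals $S_{\nu_\eps}$ for a probability measure $\nu_\eps$. By \eqref{eq:mobius} and analytic continuation,
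\begin{equation}
\label{eq:key}
(\nu,g)\text{ generates }\eps\quad\Longleftrightarrow\quad g\nu=\nu_\eps .
\end{equation}
On the scale of $V$, the measure $\nu_\eps$ is a Boolean convolution power of $\nu$ \citep{sw97}. The next paragraph is the argument of \citet{aronszajn57} and \citet{donoghue65}.

By (F2), both $S_\nu$ and $S_{\nu_\eps}$ have finite boundary values almost everywhere, so $1+(\eps-1)s(u)\ne0$ almost everywhere. By \eqref{eq:im}, the absolutely continuous part of $\nu_\eps$ has density $g_\eps f$. Wherever $\im S_\nu\to\infty$, we have $S_{\nu_\eps}\to\eps/(\eps-1)$, which is finite. By (F2), the singular parts of $\nu$ and $\nu_\eps$ are therefore mutually singular.

Suppose $g\nu=\nu_\eps$. Then $gf=g_\eps f$ almost everywhere, and $g\nu_{\rm s}$ is the singular part of $\nu_\eps$. This last measure is both absolutely continuous and singular with respect to $\nu_{\rm s}$, so it is zero. Conversely, if $g$ has the stated form, then $g\nu$ is the absolutely continuous part of $\nu_\eps$ and has mass $\int g_\eps f$. It is a probability measure exactly when this mass is one, and it then equals $\nu_\eps$. This proves (a). Part (b) follows because $f=0$.

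For (c), fix $u$. Since $f\ge c>0$ near $u$, we have $\liminf_{t\downarrow0}\im S_\nu\{\exp(u)+it\}\ge\pi c$. By \eqref{eq:im},
$$
\im S_{\nu_\eps}\le\frac{\eps}{(\eps-1)^2\im S_\nu}
$$
in the upper half-plane. The left side thus stays bounded as $t\downarrow0$, for every $u$. By (F2), $\nu_\eps$ has no singular part, so $\int g_\eps f=1$.

\subsection{Proof of Theorem~\ref{thm:probit}}

Suppose that a pair generates $\eps$, and let $Q=1+(\eps-1)F$. The identity $GQ=\eps F$ extends from $\mathbb R$ to $\mathbb C$. At a zero of $Q$ it would give $F=0$ and hence $Q=1$, so $Q$ has no zeros. Since $Q$ has order at most two, Hadamard's factorization theorem gives $Q=\exp(q)$ for a polynomial $q$.

On the real line, $Q$ lies between $1$ and $\eps$. Thus $\log Q=\re q$ is a bounded polynomial there, and $Q$ is constant. But $Q(-\infty)=1$ and $Q(\infty)=\eps$. Therefore $\eps=1$.

\subsection{Proof of Theorem~\ref{thm:char}}

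Theorem~\ref{thm:logit}(c), after rescaling, shows that (b) implies (a). Assume (a), and fix $\eps=\exp(\eta)$. The function $G$ is the distribution function of $T-U'$, where $T\sim H$ and $U'\sim g\nu$ are independent. As $\sigma\to0$, $G=M_\eps\circ F$ converges to the distribution function $M_\eps\circ H$. The laws of $U'$ are therefore tight. A subsequential limit $\lambda_\eta$ of the laws of $-U'$ satisfies
$$
M_\eps\circ H=H*\lambda_\eta .
$$

Let $h(\xi)=\int\exp(i\xi a)\,dH(a)$ and $b(\xi)=\int\exp(i\xi a)\{1-2H(a)\}\,dH(a)$, and let $\hat\lambda_\eta$ be the characteristic function of $\lambda_\eta$. Since $M_\eps'(p)=1+\eta(1-2p)+O(\eta^2)$ uniformly on $[0,1]$,
\begin{equation}
\label{eq:cf}
h(\xi)\hat\lambda_\eta(\xi)=h(\xi)+\eta\,b(\xi)+O(\eta^2)
\end{equation}
uniformly in $\xi$ as $\eta\to0$.

Choose $\xi_0>0$ with $|h|\ge1/2$ on $[-\xi_0,\xi_0]$. Because $\re\hat\lambda_\eta\le1$ for both signs of $\eta$, \eqref{eq:cf} forces $\re(b/h)=0$ on this interval. Hence $\int\{1-\cos(\xi t)\}\lambda_\eta(dt)=O(\eta^2)$ uniformly there. Integrating over $\xi$ gives $\int\min(t^2,1)\lambda_\eta(dt)=O(\eta^2)$. For every fixed real $\xi$, it follows that
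$$
\hat\lambda_\eta(\xi)=1+i\xi c_\eta+O(\eta^2),\qquad c_\eta=\int_{|t|\le1}t\,\lambda_\eta(dt).
$$
Taking $\xi=\xi_0$ in \eqref{eq:cf} shows that $c_\eta/\eta$ has a real limit $c$. Then \eqref{eq:cf} gives $b(\xi)=ic\xi h(\xi)$ for all $\xi$.

Inverting the Fourier transforms, $\{H(1-H)\}'=-cH''$ in the sense of distributions. So $H(1-H)+cH'$ is constant. Its integral over $[N,N+1]$ tends to zero as $N\to\infty$, so the constant is zero. Since $0<H<1$, we have $c\ne0$ and $H'=-H(1-H)/c$. The distribution functions that solve this equation are those in (b).

\subsection{Proof of Theorem~\ref{thm:cornfield}}

Replacing $U$ by $-U$ and $g(u)$ by $g(-u)$ replaces $\cE(a)$ by $1/\cE(-a)$. The case $\eps=1$ is trivial, so assume $\eps>1$. Shifting $U$ does not affect constancy, so we work with $V\in[1,\Gamma]$.

\paragraph{Two conformal maps.}
Let $\Omega=(\mathbb C\cup\{\infty\})\setminus[1,\Gamma]$, and define
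$$
D(\zeta)=\frac{w-\Gamma^{1/4}}{w+\Gamma^{1/4}},\qquad w=\left(\frac{\zeta-\Gamma}{\zeta-1}\right)^{1/2},\quad\re w>0 .
$$
The map $D$ sends $\Omega$ conformally onto the unit disc. It sends real points to real points and the upper half-plane onto the upper half-disc. Moreover,
$$
D(0)=r,\qquad D(\infty)=-r,\qquad\text{where } r=\frac{\Gamma^{1/4}-1}{\Gamma^{1/4}+1}\text{ and }\frac{2r}{1+r^2}=y_\Gamma .
$$

Let $\mathcal R=\{x:|\re x|<(\log R)/4,\ |\im x|<\pi\}$. The map $t\mapsto2t/(1+t^2)$ sends the upper half-disc conformally onto the upper half-plane. The Schwarz--Christoffel map $I_\kappa$ sends that half-plane onto the rectangle with base $(-I_\kappa(1),I_\kappa(1))$ and height $I_{\sqrt{1-\kappa^2}}(1)$ \citep[Chapter VI]{nehari52}. By the choice of $\kappa$ and reflection in the real axis,
$$
\chi(t)=\frac{\log R}{4I_\kappa(1)}\,I_\kappa\left(\frac{2t}{1+t^2}\right)
$$
maps the disc conformally onto $\mathcal R$ and preserves upper halves. It is odd and increasing on $(-1,1)$. Condition \eqref{eq:exact} reads $\log\eps\le2\chi(r)$.

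\paragraph{Necessity.}
Let $(\nu,g)$ generate $\eps$, with $c\le g\le cR$. The function $Q=1+(\eps-1)S_\nu$ is analytic on $\Omega$, with $Q(\infty)=1$ and $Q(0)=\eps$. For nonreal $\zeta$, \eqref{eq:im} and \eqref{eq:key} give
$$
\frac{\eps}{|Q(\zeta)|^2}=\frac{\im S_{g\nu}(\zeta)}{\im S_\nu(\zeta)}
=\frac{E\{g(U)V|V-\zeta|^{-2}\}}{E(V|V-\zeta|^{-2})}\in[c,cR].
$$
By continuity, $\eps/|Q|^2\in[c,cR]$ throughout $\Omega$. The real points of $\Omega$, together with $\infty$, form a connected set on which $Q$ is real and nonzero, hence positive. Elsewhere $Q$ is nonreal. The principal logarithm $\log Q$ is therefore analytic on $\Omega$. Its imaginary part lies in $(-\pi,\pi)$, and its real part lies in an interval of length $(\log R)/2$.

On the disc, define
$$
\psi(t)=\tfrac12\left[\log Q\{D^{-1}(t)\}-\log Q\{D^{-1}(-t)\}\right].
$$
Then $\psi$ takes values in the closure of $\mathcal R$, with $\psi(0)=0$ and $\psi(r)=(\log\eps)/2>0$. By the open mapping theorem, it takes values in $\mathcal R$. The Schwarz lemma applied to $\chi^{-1}\circ\psi$ gives $\chi^{-1}\{(\log\eps)/2\}\le r$, which is \eqref{eq:exact}.

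\paragraph{Sufficiency.}
The bound $2\chi(r)$ is continuous in $\Gamma$ and tends to zero as $\Gamma\downarrow1$. After decreasing $\Gamma$, we may therefore assume $\log\eps=2\chi(r)$. On $\Omega$, define
$$
Q=\sqrt\eps\,\exp(\chi\circ D),\qquad S=\frac{Q-1}{\eps-1}.
$$
Then $S(\infty)=0$ and $S(0)=1$. On the negative axis, $D\in(-r,r)$, so $0<S<1$. In the upper half-plane, $0<\im(\chi\circ D)<\pi$, so $\im S>0$. By (F1), $S=S_\nu$ for a probability measure $\nu$. Since $S$ is analytic and real at real points outside $[1,\Gamma]$, (F3) shows that $V\in[1,\Gamma]$.

In the upper half-plane, \eqref{eq:im} gives
$$
\frac{\im S_{\nu_\eps}}{\im S_\nu}=\frac{\eps}{|Q|^2}=\exp\{-2\re(\chi\circ D)\}\in[R^{-1/2},R^{1/2}].
$$
By (F3), $R^{-1/2}\nu\le\nu_\eps\le R^{1/2}\nu$. With $g=d\nu_\eps/d\nu$, the pair $(\nu,g)$ has strength at most $(\Gamma,R)$, and it generates $\eps$ by \eqref{eq:key}.

\paragraph{The elementary bound.}
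The factor $(1-\kappa^2t^2)^{-1/2}$ increases on $[0,1]$ from $1$ to $(1-\kappa^2)^{-1/2}$. Hence, for $0<y<1$,
$$
\sqrt{1-\kappa^2}\;\frac2\pi\arcsin y\le\frac{I_\kappa(y)}{I_\kappa(1)}\le\frac2\pi\arcsin y .
$$
The nome associated with $\kappa$ is $q=\exp(-4\pi^2/\log R)$. Jacobi's product formula \citep[Chapter VI]{nehari52} gives
$$
\kappa^2=16q\prod_{n\ge1}\left(\frac{1+q^{2n}}{1+q^{2n-1}}\right)^8\le16q .
$$
Thus $\sqrt{1-\kappa^2}\ge1-16q$, which completes the proof.

\subsection{Proof of Proposition~\ref{prop:binary}}

At index $a$, the density ratio of $U$ between treated and control units is proportional to $V$. The first inequality is therefore \eqref{eq:lee}. Dominated convergence gives
$$
\cE(-\infty)\,\cE(\infty)=\frac{E\{g(U)V\}/E(V)}{E\{g(U)V^{-1}\}/E(V^{-1})}.
$$
This compares the means of $g$ under two laws whose density ratio is proportional to $V^2$. By \eqref{eq:lee}, it is at most $B(\Gamma^2,R)$. Taking square roots proves the second inequality.

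For the binary confounder, the odds of $U=\log\Gamma$ among control units are
$$
o=R^{-1/2}\,\frac{1+\exp(a)}{1+\Gamma\exp(a)},
$$
and among treated units they are $\Gamma o$. Hence
$$
\cE(a)=\frac{(1+R\Gamma o)(1+o)}{(1+\Gamma o)(1+Ro)}=1+\frac{(\Gamma-1)(R-1)}{o^{-1}+\Gamma+R+\Gamma Ro}.
$$
As $a$ varies, $o$ covers $(R^{-1/2}/\Gamma,R^{-1/2})$. The last denominator is convex in $o$ and is smallest at $o=(\Gamma R)^{-1/2}$, where $\cE=B(\Gamma,R)$. At both endpoints, $\cE$ tends to $(1+\Gamma\sqrt R)/(\Gamma+\sqrt R)$.

\subsection{Proof of Theorem~\ref{thm:variation}}

Substituting $e=F(a)$ and $\eps=\cE(a)$ gives
\begin{equation}
\label{eq:AC}
A=\frac{(G-F)(1-F+\Gamma F)}{F(1-F)},\qquad C=\frac{(G-F)\{G+\Gamma(1-G)\}}{G(1-G)}.
\end{equation}
Since $F$ is strictly increasing, it suffices to prove monotonicity in $a$. Let $p=\expit(a+U)$, and abbreviate $g(U)$ to $g$. Then $G-F$ is the covariance of $g$ and $p$. It vanishes identically if $g$ is almost surely constant, and otherwise it is positive for all $a$. Assume the latter.

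\paragraph{Monotonicity of $A$.}
Let $\bar p$ be the essential supremum of $p$, and let $q=\bar p-p\ge0$. Since $\partial p/\partial a=p(1-p)=(1-\bar p)p+pq$,
$$
(G-F)'=(1-\bar p)(G-F)+E(gpq)-E(pq).
$$
We use Chebyshev's association inequality twice. With weight $q$, and with $g$ and $p$ both nondecreasing in $U$, it gives $E(gpq)\ge E(gq)E(pq)/E(q)$. With weight $1-p$, and with $q/(1-p)$ decreasing in $p$, it gives $E(pq)/E(q)\le F'/(1-F)$. Because $E(gq)=E(q)-(G-F)$, these imply
$$
\{\log(G-F)\}'\ge1-\bar p-\frac{F'}{1-F}.
$$
Jensen's inequality gives $F'=E\{p(1-p)\}\le F(1-F)$. By \eqref{eq:AC},
$$
(\log A)'\ge1-\bar p-\frac{F'}{F(1-F+\Gamma F)}\ge1-\bar p-\frac{1-F}{1-F+\Gamma F}=M_\Gamma(F)-\bar p .
$$
The range of $U$ implies $p\ge M_{1/\Gamma}(\bar p)$ almost surely. Hence $F\ge M_{1/\Gamma}(\bar p)$, and the last expression is nonnegative.

\paragraph{Monotonicity of $C$.}
First suppose that $g$ is bounded away from zero. Let $\nu^*$ be the law of $-U$ under $g\nu$, and let $g^*(u)=1/g(-u)$. This pair satisfies the hypotheses of the theorem, with $F^*(-a)=1-G(a)$ and $G^*(-a)=1-F(a)$. By \eqref{eq:AC}, $A^*(-a)=C(a)$, so $C$ is nonincreasing. For general $g$, apply this to $(g+t)/(1+t)$ and let $t\downarrow0$.

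\paragraph{Sharpness.}
Let $U\in\{0,\log\Gamma\}$. Give the upper value mass $\rho$ under $\nu$ and mass $\rho'\in[\rho,1]$ under $g\nu$, so that $g$ is nondecreasing. With $p_0=\expit(a)$ and $p_1=M_\Gamma(p_0)$, we have $G-F=(\rho'-\rho)(p_1-p_0)$.

If $\rho'=1$, then $G=p_1$, and \eqref{eq:AC} gives $C=(1-\rho)(\Gamma-1)$ for all $a$. Since $0<C(e_*,\eps_*)<\Gamma-1$, a suitable $\rho$ attains the level curve of $C$ exactly.

At a fixed propensity score $e$, write $A=(\rho'-\rho)b_\rho(e)$, where $b_\rho(e)$ does not involve $\rho'$. As $\rho\downarrow0$, we have $p_0\to e$ and hence $b_\rho(e)\to\Gamma-1$. Since $0<A(e_*,\eps_*)<\Gamma-1$, the choice $\rho'=\rho+A(e_*,\eps_*)/b_\rho(e_*)$ is admissible for small $\rho$. It gives $\tilde\eps(e_*)=\eps_*$, and $A\{e,\tilde\eps(e)\}\to A(e_*,\eps_*)$ for every $e$.

\subsection{Proof of Theorem~\ref{thm:multi}}

Fix $k$. For $a\in\mathbb R^K$, let
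$$
p_l=\frac{\exp(a_l+U_l)}{\sum_m\exp(a_m+U_m)},\qquad P_l=E(p_l),\qquad\tilde P_l=E\{g_k(U)p_l\}.
$$
Then $E\{Y(k)\mid Z=l,X\}=m_k(X)\tilde P_l/P_l$, evaluated at $a=a(X)$. The $p_l$ are analytic and bounded by $\sqrt2$ when every $|\im a_m|<\pi/4$, so $P_l$ and $\tilde P_l$ are real analytic. They depend only on the differences of the $a_m$. By the support condition, $\eps_{k,l}(X)=c_l$ almost surely for all $l$, with $c_k=1$, if and only if there is a function $\theta$ such that
\begin{equation}
\label{eq:theta}
c_l\tilde P_l(a)/P_l(a)=\theta(a)\quad\text{for all $l$ and all $a\in\mathbb R^K$}.
\end{equation}

\paragraph{Part (a).}
It suffices to show that any three of the $c_l$ are equal. Label the three levels $1,2,3$, and send the remaining $a_m$ to $-\infty$. By dominated convergence, \eqref{eq:theta} holds for the resulting three-level model.

Define $r_{lm}=E(p_lp_m)/(P_lP_m)$ and $\tilde r_{lm}=E\{g_k(U)p_lp_m\}/(\tilde P_l\tilde P_m)$. For distinct $j,l,m$, the identity $\partial p_l/\partial a_j=-p_jp_l$ gives
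\begin{equation}
\label{eq:deriv}
\frac{\partial}{\partial a_j}\log\frac{P_l}{P_m}=P_j(r_{jm}-r_{jl}),
\end{equation}
and the same holds with tildes. By \eqref{eq:theta}, the two left sides agree, so $\theta(\tilde r_{jm}-\tilde r_{jl})=c_j(r_{jm}-r_{jl})$. Sum over $(j,m,l)=(1,2,3),(2,3,1),(3,1,2)$. The terms with tildes cancel, leaving
\begin{equation}
\label{eq:cyclic}
(c_1-c_2)r_{12}=(c_1-c_3)r_{13}+(c_3-c_2)r_{23}.
\end{equation}

Suppose first that the three constants are distinct, and relabel so that $c_1>c_3>c_2$. Then $r_{12}=\lambda r_{13}+(1-\lambda)r_{23}$, where $\lambda=(c_1-c_3)/(c_1-c_2)\in(0,1)$. Let $p=\expit(a_1-a_2+U_1-U_2)$, and choose $a_1$ and $a_2$ so that $E(p)=\lambda$. As $a_3\to-\infty$, $\exp(-a_3)p_3$ increases to
$$
W=\frac{\exp(U_3)}{\exp(a_1+U_1)+\exp(a_2+U_2)},
$$
which is integrable by the moment condition. Dominated convergence gives
$$
\lambda r_{13}+(1-\lambda)r_{23}\to\frac{E(Wp)+E\{W(1-p)\}}{E(W)}=1,\qquad
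r_{12}\to1-\frac{\var(p)}{\lambda(1-\lambda)}.
$$
Thus $\var(p)=0$, which contradicts the assumption that $U_1-U_2$ is not constant.

Suppose next that exactly two are equal, say $c_2=c_3\ne c_1$. Then \eqref{eq:cyclic} gives $r_{12}=r_{13}$, so $P_2/P_3$ does not depend on $a_1$, by \eqref{eq:deriv}. Let $b=a_2-a_3$, $p=\expit(b+U_2-U_3)$ and $J(b)=E(p)$. Equating the limits of $P_2/P_3$ as $a_1\to-\infty$ and as $a_1\to\infty$ gives
$$
\frac{J(b)}{1-J(b)}=\exp(b)\,\frac{E\{\exp(U_2-U_1)\}}{E\{\exp(U_3-U_1)\}}\quad\text{for all }b.
$$
Hence $J'=J(1-J)$. But $J'=E\{p(1-p)\}=J(1-J)-\var(p)$, so $U_2-U_3$ is constant, again a contradiction. All the $c_l$ are therefore equal, and $c_k=1$.

\paragraph{Part (b).}
Choose $\alpha\in(\beta,1)$. Let $V_l=\exp(U_l)$ be independent positive stable variables with $E\{\exp(-tV_l)\}=\exp(-t^\alpha)$. They have a positive density on $(0,\infty)$ and finite moments of every real order below $\alpha$, so the moment condition holds. With $t_l=\exp(a_l)$,
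$$
P_l=\int_0^\infty E\Big\{t_lV_l\exp\Big(-x\sum_mt_mV_m\Big)\Big\}\,dx
=\int_0^\infty\alpha t_l^\alpha x^{\alpha-1}\exp\Big(-x^\alpha\sum_mt_m^\alpha\Big)dx
=\frac{t_l^\alpha}{\sum_mt_m^\alpha}.
$$
Let $(c_1,\ldots,c_K)$ be row $k$ of the given matrix. Take $g_k$ to be the density of the law of $(U_l-\alpha^{-1}\log c_l)_{l=1}^K$ with respect to the law of $U$. The same calculation gives $\tilde P_l=(t_l^\alpha/c_l)/\sum_m(t_m^\alpha/c_m)$, which satisfies \eqref{eq:theta}.

\end{document}
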